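\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[a4paper,left=2cm,right=2cm,top=2.5cm,bottom=2cm]{geometry}
\usepackage{hyperref}

\newcommand{\bs}{\boldsymbol}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\TT}{{\mathscr T}}
\renewcommand{\hat}{\widehat}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\spn}{span}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}

\begin{document}

\title[Reconstructing a dense dynamic graph]{Reconstructing a Dense Dynamic Graph from Population Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $M$ individuals who perform random walks on an Erd\H{o}s--R\'enyi graph with $n$ vertices that is redrawn independently at every step. Only the number of individuals per vertex is recorded. Braunsteins, Mandjes and Montalescot showed how to estimate the edge probability $p$ from these counts. We ask when the counts reveal the graph itself. For fixed and known $p\in(0,1)$ and $n\to\infty$, we prove that in stationarity there is an all-or-nothing transition at $\log M=hn$, where $h$ is the entropy of a Bernoulli($p$) variable. If $\liminf n^{-1}\log M>h$, then an exhaustive least-squares fit to two consecutive count vectors returns the graph between them exactly, with probability tending to one. If $\limsup n^{-1}\log M<h$, then the entire trajectory predicts the edges asymptotically no better than the prior does. The same holds from any initial configuration after $n/\log n$ steps. Some waiting is necessary: if the individuals start evenly spread, then no value of $M$ allows nontrivial prediction during the first $\sqrt n/(\log n)^3$ steps.

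\vspace{3mm}
\noindent
{\sc Keywords.} Dynamic random graphs $\circ$ partial information $\circ$ graph reconstruction $\circ$ all-or-nothing transition
\end{abstract}

\maketitle

\section{Introduction}

Statistical work on dynamic random graphs is largely concerned with {\it parameters}. One observes some aspect of the evolving network over a long period, and infers the mechanism by which its edges come and go; see e.g.\ \cite{GMPW,MW}. In many applications of temporal networks \cite{HS}, however, the {\it realization} matters too. Contact tracing, for instance, needs to know which contacts took place on a given day, and not only how frequent contacts are.

A basic model in which the network is completely hidden was introduced by Braunsteins, Mandjes and Montalescot \cite{BMM}. An Erd\H{o}s--R\'enyi graph with $n$ vertices and edge probability $p$ is redrawn at each step, $M$ individuals walk on it, and the observer sees how many of them occupy each vertex. Two consistent and asymptotically normal estimators of $p$ are given in \cite{BMM}. They work by averaging over time, which is of no help if we want a particular graph. Each graph is used once, and all that the data say about its $\binom n2$ vertex pairs is contained in two vectors of length $n$.

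In this paper we determine how large the population must be for these two vectors to reveal the graph. We keep $p\in(0,1)$ fixed and known, let $n\to\infty$, and write
\[h:=-p\log p-(1-p)\log(1-p).\]
Suppose the system is in stationarity, or has run for at least $n/\log n$ steps from an arbitrary configuration. For any fixed $\varepsilon>0$ we prove the following.
\begin{itemize}
\item[$\circ$] If $M\ge e^{(h+\varepsilon)n}$, then a least-squares estimator, computed by exhaustive search, finds the whole graph with probability tending to one (Theorem \ref{T1}).
\item[$\circ$] If $M\le e^{(h-\varepsilon)n}$, then for all but a vanishing fraction of the vertex pairs the posterior probability of an edge is $p+o(1)$ (Theorem \ref{T2}).
\end{itemize}
Thus for $p=1/2$ the observer passes from predicting nothing to knowing everything at $2^{(1+o(1))n}$ individuals. The requirement that the system has run for a while cannot be dropped. If the individuals start evenly spread, then during the first $\sqrt n/(\log n)^3$ steps the edges are unpredictable {\it however large} $M$ is (Theorem \ref{T3}).

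The location of the threshold can be guessed. Each of the $n$ population fractions is measured with precision roughly $M^{-1/2}$, which gives about $\frac12 n\log M$ nats, while the graph has entropy about $\frac12hn^2$. There are two obstacles to showing that none of this information is wasted. First, the graph is probed only by the current distribution of the population. The observer does not choose this vector, and it is close to uniform. Theorem \ref{T3} shows that it can be useless, so we must prove that earlier graphs make it irregular on exponentially small scales. Second, one count carries about $\frac12\log M$ nats, which at the threshold is only half the entropy of one neighborhood. The counts must therefore be decoded jointly, using the fact that every edge affects both of its endpoints. This leads to a counting problem for matrices of given rank, which we solve with the reverse Minkowski theorem of Regev and Stephens-Davidowitz \cite{RS}.

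Our problem is related to several other {\it inverse problems}. The literature on aggregate Markov data \cite{BS,LM} estimates one fixed transition matrix from many count vectors, and \cite{IT} reconstructs a static graph from co-visitation statistics of random walks. Closer in spirit is the recovery of a discrete vector from one very precise linear measurement, as in subset-sum problems \cite{LO} and one-sample regression \cite{GKZ}. There the weights are independent by assumption, whereas here they are produced by the dynamics. All-or-nothing transitions are known from sparse regression \cite{RXZ}. Exponential bounds on the probability of a large corank are given in \cite{HKSS} for matrices with independent entries and in \cite{LYY} for symmetric ones. We need a specific constant in the exponent and a nonsymmetric shift, and so we prove the required bound directly. We are not aware of earlier results on recovering the graphs in the model of \cite{BMM}.

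The remaining sections are arranged as follows. Section \ref{S2} fixes the model and the criteria for reconstruction. Section \ref{S3} deals with the first obstacle above and Section \ref{S4} with the second. In Section \ref{S5} we define the estimator and prove exact recovery. Section \ref{S6} contains the two impossibility results.

\section{Model and objective}\label{S2}

We identify a graph on $[n]:=\{1,\ldots,n\}$ with its adjacency matrix $A$, in which we put {\it ones on the diagonal}. We write $d_i(A):=\sum_jA_{ij}$, collect these degrees in the row vector ${\bs d}(A)$ and in the diagonal matrix $D(A)$, and set
\[P(A):=D(A)^{-1}A.\]
In this notation the model of \cite{BMM} reads as follows.
\begin{itemize}
\item[$\circ$] {\em Graph dynamics:} The graphs $A_0,A_1,\ldots$ are independent. In each of them the vertex pairs are joined independently with probability $p$.
\item[$\circ$] {\em Walker dynamics:} Given the graphs, the $M$ individuals move independently. One that is at $i$ at time $t$ is at $j$ at time $t+1$ with probability $P(A_t)_{ij}$. The row vector ${\bs M}_t=(M_{1,t},\ldots,M_{n,t})$ lists the numbers of individuals at the vertices.
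\end{itemize}
The initial vector ${\bs M}_0$ is independent of the graphs. Our bounds are uniform in its value, so we may treat it as deterministic. Both $M$ and $t$ may depend on $n$.

Our objective is to reconstruct $A_t$ from $({\bs M}_s)_{s\ge0}$. The strongest form of success is {\it exact recovery}, meaning that an estimator equals $A_t$ with high probability (w.h.p.), i.e., with probability tending to one as $n\to\infty$. To express failure we use
\[\Delta_t:=\binom n2^{-1}\sum_{i<j}\EE\Big[\Big(\PP\big((A_t)_{ij}=1\,\big|\,({\bs M}_s)_{s\ge0}\big)-p\Big)^2\Big].\]
The smallest achievable mean squared error per vertex pair is $p(1-p)-\Delta_t$. Hence $\Delta_t\to0$ says that asymptotically no predictor beats the constant $p$.

\begin{remark}\label{R1}{\em
By the Markov property, the posterior law of $A_t$ depends on the data only through $({\bs M}_t,{\bs M}_{t+1})$. In stationarity the law of $({\bs M}_t,A_t,{\bs M}_{t+1})$ does not depend on $t$. Theorems \ref{T1} and \ref{T2}, which are stated for $t\ge n/\log n$, therefore hold in stationarity for every $t$.}\hfill$\Diamond$
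\end{remark}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Further, ${\bs 1}$ is the all-ones row vector, ${\bs u}:={\bs 1}/n$, $J:={\bs 1}^\top{\bs 1}$, and $\Pi:=I-J/n$ is the projection that subtracts the mean. The letters $C,c$ denote positive constants that may change from line to line. They depend only on $p$ and, where it appears, on a fixed parameter $\beta$. Throughout, $n$ is sufficiently large.

\section{Anticoncentration of the population profile}\label{S3}

Define the {\it population profile}
\[{\bs\mu}_t:=M^{-1}{\bs M}_0\,P(A_0)\cdots P(A_{t-1}),\]
which is independent of $A_t$. Given the graphs, ${\bs M}_t$ is a sum of $M$ independent unit vectors and has mean $M{\bs\mu}_t$. By Chebyshev's inequality,
\begin{equation}\label{conc}
\PP\big(|{\bs M}_t/M-{\bs\mu}_t|>n/\sqrt M\big)\le n^{-2}.
\end{equation}
Two graphs $A$ and $A'$ can thus be told apart unless ${\bs\mu}_t(P(A')-P(A))$ is very small. In this section we bound the probability of that event. The first subsection describes one step of the dynamics, the second gives a precise bound for differences of large rank, and the third gives a cruder bound for a single direction.

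\subsection{Auxiliary results}
Put $\bar A:=A-pJ$. Vershynin \cite[Lemma 2.3 and Theorem 1.2]{V} bounds the largest and smallest singular values of a symmetric matrix with a bounded diagonal and i.i.d.\ centered subgaussian entries above it. For an Erd\H{o}s--R\'enyi graph $A$ his results state that, for some $C_0\ge1$ and all $\varepsilon\ge0$,
\begin{equation}\label{ver}
\PP\big(\|\bar A\|>C_0\sqrt n\big)\le2e^{-n},\qquad
\PP\big(\sigma_{\min}(\bar A)\le\varepsilon n^{-1/2}\big)\le C\varepsilon^{1/9}+2e^{-n^c}.
\end{equation}
We call a graph {\it typical} if it belongs to
\[\TT:=\big\{A:\ \|\bar A\|\le C_0\sqrt n,\ \ \min_id_i(A)\ge pn/2\big\}.\]
By \eqref{ver} and Hoeffding's inequality, $\PP(A_t\notin\TT)\le e^{-cn}$. A typical graph satisfies $|{\bs d}(A)-pn{\bs 1}|\le C_0n$, and
\begin{equation}\label{cut}
\Big|\sum_{i\in S,\,j\in S'}(A_{ij}-p)\Big|\le C_0n^{3/2}\qquad\text{for all }S,S'\subseteq[n].
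\end{equation}
In particular it is connected, since two components would each have at least $pn/2$ vertices and would violate \eqref{cut}.

We call a probability vector ${\bs\nu}$ {\it flat} if $|{\bs\nu}-{\bs u}|\le C_1/n$, where the constant $C_1$ is chosen so that part (ii) below holds. All but $O(1)$ entries of a flat vector are at least $1/(2n)$.

\begin{lemma}\label{L1}
Let $A,A'\in\TT$ and $P=P(A)$, and let ${\bs\nu},{\bs\nu}'$ be probability vectors.
\begin{itemize}
\item[(i)] $\|P\Pi\|\le Cn^{-1/2}$ and $|{\bs\nu}P-{\bs\nu}'P|\le Cn^{-1/2}|{\bs\nu}-{\bs\nu}'|$.
\item[(ii)] The vectors ${\bs u}P$ and ${\bs\nu}P(A')P$ are flat.
\item[(iii)] If ${\bs\nu}$ is flat, then all entries of ${\bs\nu}P$ are at least $p/(5n)$, and
\[\big|pn^2({\bs\nu}P-{\bs u})-{\bs d}(A)\Pi\big|\le C\sqrt n.\]
\end{itemize}
\end{lemma}

{\it Proof.} As $J\Pi=0$, we have $P\Pi=D^{-1}\bar A\Pi$. Together with ${\bs\nu}P-{\bs u}={\bs\nu}P\Pi$ this gives (i), and also $|{\bs\nu}P-{\bs u}|\le Cn^{-1/2}|{\bs\nu}|$. One step therefore brings the norm of a probability vector down to $O(n^{-1/2})$, and one more step makes it flat. This proves (ii).

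Let ${\bs\nu}$ be flat. Every entry of ${\bs\nu}P$ is at least $(pn/2-O(1))/(2n^2)$. Write $pn^2{\bs\nu}D^{-1}={\bs 1}+{\bs\theta}$, so that
\[\theta_i=(n\nu_i-1)\frac{pn}{d_i}+\frac{pn-d_i}{d_i},\qquad|{\bs\theta}|\le2C_1+2C_0/p.\]
Then $pn^2({\bs\nu}P-{\bs u})={\bs d}(A)\Pi+{\bs\theta}\bar A\Pi$, and the last term has norm at most $C\sqrt n$. \hfill$\Box$

\medskip

In the rest of this section we number the graphs backwards from time $t$:
\[A^{(k)}:=A_{t-k},\qquad P_k:=P(A^{(k)}),\qquad R_k:=P_k\cdots P_1,\qquad R_0:=I.\]
With this notation ${\bs\mu}_t={\bs\mu}_{t-k}R_k$.

\subsection{Many directions}
Each step contracts the profile by a factor of order $n^{-1/2}$, and adds a multiple of the centered degree vector, whose entries range over about $n^{1/2}$ integers. These two scales match. The degrees of successive graphs thus act as the digits of ${\bs\mu}_t$ in base $\sqrt n$, much as for a self-similar measure. The next result makes this precise.

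\begin{proposition}\label{P1}
Fix $\beta\in(0,\frac12)$ and let $t\ge n/\log n$. There is an event $\Omega$, determined by $A_0,\ldots,A_{t-1}$, such that $\PP(\Omega)\to1$ and
\[\PP\big(\Omega,\ |{\bs\mu}_tB|\le e^{-\beta n}\big)\le\exp\big(-\beta n\rank B+o(n^2)\big),\]
uniformly over all matrices $B=P(A')-P(A)$ with deterministic graphs $A,A'$.
\end{proposition}

{\it Proof.} {\it Step 1: the event $\Omega$.} Call a graph $G$ {\it good} if it is typical and $\sigma_{\min}(\bar G)\ge n^{-20}$. By \eqref{ver}, a random graph is good with probability $1-O(n^{-2})$. For good $G$, the matrix $D(G)^{-1}\bar G$ has norm at most $a:=2C_0/(p\sqrt n)$. Put
\[X(G):=\log\frac{a^n}{|\det(D(G)^{-1}\bar G)|}\ge0\]
for good $G$, and $X(G):=0$ otherwise. Since all degrees are at most $n$, for any fixed $\theta\in(0,1)$,
\[X(G)\le n\log\frac{2C_0}{p\theta}+21\log n\cdot\#\{i:\sigma_i(\bar G)\le\theta\sqrt n\}.\]
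By Wigner's semicircle law, the last count has expectation at most $(C\theta+o(1))n$. As $\theta$ is arbitrary, $\EE[X(A_0)]=o(n\log n)$.

Let $K_0:=\lfloor2\beta n/\log n\rfloor$, so that $K_0+2\le t$. By Markov's inequality there is a sequence $\eta=\eta_n\to0$, with $\eta\ge1/\log n$, for which
\[\Omega:=\Big\{A^{(1)},\ldots,A^{(K_0+2)}\text{ are good},\ \ \sum_{k\le K_0}X(A^{(k)})\le\eta^2n^2\Big\}\]
has probability tending to one.

{\it Step 2: singular values.} Assume $\Omega$ and let $k\le K_0$. Form $\tilde R_k$ from $R_k$ by replacing every factor $D^{-1}A$ by $D^{-1}\bar A$. Each replacement has rank one, so $\rank(R_k-\tilde R_k)\le k\le\eta n$. The singular values of $\tilde R_k$ are at most $a^k$, and their product is at least $a^{kn}e^{-\eta^2n^2}$. Hence at most $\eta n$ of them are below $a^ke^{-\eta n}$. It follows that $|R_k{\bs x}|\ge n^{-k/2}e^{-\eta n}|{\bs x}|$ on a subspace of codimension at most $2\eta n$.

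Let $r:=\rank B$. As $D(A)D(A')B$ has integer entries, some $r\times r$ minor of $B$ has modulus at least $n^{-2r}$. The product of the nonzero singular values of $B$ is at least as large, and each of them is at most $2\sqrt n$. So at most $3\eta^{-1}\log n\le\eta n$ of them are below $e^{-\eta n}$.

Put $r':=\lceil r-3\eta n\rceil$ and $K:=\lfloor2(\beta-3\eta)n/\log n\rfloor$. We may assume $r'\ge1$, the claim being trivial otherwise. For $k\le K$, we conclude that $R_kB$ has at least $r'$ singular values that are no smaller than
\[n^{-k/2}e^{-2\eta n}\ge e^{-\beta n+\eta n}\ge n^2e^{-\beta n}.\]

{\it Step 3: one constraint per graph.} Let the columns of the $n\times r'$ matrix $Q_k$ be the $r'$ leading left singular vectors of $R_{k-1}B$. This matrix is a function of $A^{(1)},\ldots,A^{(k-1)}$. If $\Omega$ holds and $|{\bs\mu}_tB|\le e^{-\beta n}$, then Step 2 gives $|{\bs\mu}_{t-k}P_kQ_k|\le n^{-2}$ for $1\le k\le K$. Since ${\bs\mu}_{t-k}$ is flat, Lemma \ref{L1}(iii) shows that all of the events
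\[F_k:=\Big\{A^{(k)}\in\TT,\ \ \big|\big(pn{\bs 1}+{\bs d}(A^{(k)})\Pi\big)Q_k\big|\le C\sqrt n\Big\},\qquad1\le k\le K,\]
occur. Note that $F_k$ is determined by $A^{(1)},\ldots,A^{(k)}$.

Condition on $A^{(1)},\ldots,A^{(k-1)}$. Let $E$ be the space of zero-sum vectors in the column span of $Q_k$, so that $\dim E\ge r'-1$. The difference of two degree vectors compatible with $F_k$ has norm at most $Cn$, and its projection on $E$ has norm at most $C\sqrt n$. The unit cubes around these degree vectors therefore lie in the product of a ball of radius $C\sqrt n$ in $E$ and a ball of radius $Cn$ in $E^\perp$. A ball of radius $\rho\sqrt n$ in dimension $j\le n$ has volume at most $C^n\rho^j$. So there are at most $C^nn^{(n-r'+1)/2}$ compatible degree vectors.

On the other hand, expose the rows of $A^{(k)}$ in order. Given the earlier rows, $d_i$ is a constant plus a ${\rm Bin}(n-i,p)$ variable. Any given degree vector thus has probability at most $\prod_{i<n}C(n-i)^{-1/2}\le C^nn^{-n/2}$. The conditional probability of $F_k$ is therefore at most $C^nn^{-r'/2}$, and
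\[\PP(F_1\cap\cdots\cap F_K)\le\big(C^nn^{-r'/2}\big)^K=\exp\big(-\beta rn+o(n^2)\big).\]
This is the stated bound. \hfill$\Box$

\subsection{One direction}
Proposition \ref{P1} is void when $\rank B=o(n)$. For that range we use the following estimate.

\begin{proposition}\label{P2}
Fix $\beta\in(0,\frac12)$ and let $t\ge n/\log n$. For every zero-sum unit column vector ${\bs x}$ and every $z\in\RR$,
\[\PP\big(|{\bs\mu}_t{\bs x}-z|\le e^{-\beta n}\big)\le e^{-cn}.\]
\end{proposition}

{\it Proof.} In the first two steps $A$ is an Erd\H{o}s--R\'enyi graph and $P=P(A)$.

{\it Step 1: one graph spreads a vector out.} We claim that for some constant $c_1>0$, with probability at least $1-e^{-cn}$, the graph $A$ is typical and at least $c_1n$ entries of $\Pi P{\bs x}$ have modulus at least $c_1/n$.

As in \cite[Section 4]{V}, we use a block of independent entries. Let $S$ index the $\lceil n/2\rceil$ entries of ${\bs x}$ of largest modulus, and condition on the edges inside $[n]\setminus S$. The variables $(A{\bs x})_i$, $i\notin S$, are then independent. Their second moments are at least $p(1-p)/2$, and their fourth moments are at most $C$ times their squared second moments. By the Paley--Zygmund inequality, $\PP(|(A{\bs x})_i|\ge2c_1)\ge4c_1$ if $c_1$ is small. Hence, with probability at least $1-e^{-cn}$, at least $c_1n$ entries of $P{\bs x}$ have modulus at least $2c_1/n$.

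For typical $A$, the mean of the entries of $P{\bs x}$ is ${\bs u}P{\bs x}={\bs d}(A){\bs x}/(pn^2)+O(n^{-3/2})$, by Lemma \ref{L1}(iii). Here
\[{\bs d}(A){\bs x}=\sum_{i<j}(A_{ij}-p)(x_i+x_j),\qquad\sum_{i<j}(x_i+x_j)^2=n-2.\]
By Hoeffding's inequality, $|{\bs u}P{\bs x}|\le c_1/n$ with probability at least $1-e^{-cn}$. This proves the claim.

On the event in the claim, $1/n\le|\Pi P{\bs x}|\le Cn^{-1/2}$. The unit vector in the direction of $\Pi P{\bs x}$ then has at least $c_1n$ entries of modulus at least $c_2n^{-1/2}$, for a constant $c_2>0$. We call a zero-sum unit vector with this property {\it spread}.

{\it Step 2: anticoncentration for spread vectors.} Let ${\bs x}$ be spread, ${\bs\nu}$ flat, and $\mathcal I$ an interval of length $O(n^{-3})$. We claim that
\begin{equation}\label{lo}
\PP(A\in\TT,\ {\bs\nu}P{\bs x}\in\mathcal I)\le Cn^{-1/2}.
\end{equation}
Replacing ${\bs x}$ by $-{\bs x}$ if necessary, we can choose at least $c_1n/5$ disjoint pairs of vertices, all of which satisfy $x_i\ge c_2n^{-1/2}$ and $\nu_i\ge1/(2n)$. Condition on all other pairs. Let $A^\circ$ be the graph in which the chosen pairs are absent, and put ${\bs y}:=P(A^\circ){\bs x}=D(A^\circ)^{-1}(A^\circ-pJ){\bs x}$.

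We may assume that some choice for the chosen pairs gives a typical graph. Then $\|A^\circ-pJ\|\le C_0\sqrt n+1$ and $d_i(A^\circ)\ge pn/2-1$, so $|{\bs y}|\le Cn^{-1/2}$. Thus $y_i\le\frac12c_2n^{-1/2}$ for all but $O(1)$ vertices. Inserting a chosen pair $\{i,j\}$ changes only rows $i$ and $j$ of $P$. Whatever the state of the other chosen pairs, it increases ${\bs\nu}P{\bs x}$ by
\[\nu_i\,\frac{x_j-y_i}{d_i(A^\circ)+1}+\nu_j\,\frac{x_i-y_j}{d_j(A^\circ)+1}.\]
This is at least $\frac12c_2n^{-5/2}$ for all but $O(1)$ of the pairs, and we condition on the exceptional pairs as well. As in Erd\H{o}s's argument \cite{E}, the subsets of the remaining $N\ge cn$ pairs that lead to ${\bs\nu}P{\bs x}\in\mathcal I$ form an antichain. By the LYM inequality, an antichain has probability at most $\max_j\PP({\rm Bin}(N,p)=j)\le Cn^{-1/2}$. This proves \eqref{lo}.

{\it Step 3: iteration.} Let $K:=\lfloor\beta n/(7\log n)\rfloor$, $\rho_k:=|\Pi R_k{\bs x}|$ and, if $\rho_k>0$, ${\bs x}_k:=\Pi R_k{\bs x}/\rho_k$. As $P_k$ fixes constant column vectors, $\Pi R_k{\bs x}=\Pi P_k\Pi R_{k-1}{\bs x}$. By Step 1, outside an event of probability at most $ne^{-cn}$, for all $1\le k\le6K+6$ the graph $A^{(k)}$ is typical, $\rho_k\ge n^{-k}$, and ${\bs x}_k$ is spread.

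Suppose that this is the case and that $|{\bs\mu}_t{\bs x}-z|\le e^{-\beta n}$. Let $k\in\{6,12,\ldots,6K\}$. Since
\[{\bs\mu}_t{\bs x}={\bs u}R_k{\bs x}+\rho_k\,{\bs\mu}_{t-k}{\bs x}_k,\]
the number ${\bs\mu}_{t-k}{\bs x}_k$ is within $n^ke^{-\beta n}\le n^{-3}$ of $z_k:=(z-{\bs u}R_k{\bs x})/\rho_k$. The vector ${\bs\nu}_k:={\bs u}P_{k+6}\cdots P_{k+2}$ is flat, and six applications of Lemma \ref{L1}(i) give $|{\bs\mu}_{t-k}-{\bs\nu}_kP_{k+1}|\le Cn^{-3}$. So the event
\[\big\{{\bs x}_k\text{ is spread},\ {\bs\nu}_k\text{ is flat},\ A^{(k+1)}\in\TT,\ |{\bs\nu}_kP_{k+1}{\bs x}_k-z_k|\le Cn^{-3}\big\}\]
occurs. It is determined by $A^{(1)},\ldots,A^{(k+6)}$. By \eqref{lo}, its conditional probability given $A^{(1)},\ldots,A^{(k)}$ is at most $Cn^{-1/2}$. The probability in the proposition is therefore at most $ne^{-cn}+(Cn^{-1/2})^K$, which is exponentially small in $n$. \hfill$\Box$

\section{Counting graphs by rank}\label{S4}

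By Proposition \ref{P1}, a wrong graph $A'$ fits the data with a probability that is governed by the rank of $P(A')-P(A)$. In this section we count the graphs for which this rank takes a given value. We first describe how $0/1$ vectors can lie in a subspace, then derive the counting bound, and finally treat small ranks.

\subsection{Auxiliary results}
A subspace $U\subseteq\RR^m$ is {\it rational} if it is spanned by integer vectors. Its height $H(U)\ge0$ is the logarithm of the determinant (covolume) of the lattice $U\cap\ZZ^m$. We have $H(\{0\})=H(\RR^m)=0$, and only finitely many subspaces have height below a given bound. For rational $U\subseteq U'$, let $\Lambda(U'/U)$ be the orthogonal projection of $U'\cap\ZZ^m$ on $U^\perp$. It is a lattice of rank $\dim U'-\dim U$ and determinant $e^{H(U')-H(U)}$. Heights are submodular \cite[Chapter I]{S}:
\begin{equation}\label{sub}
H(U+U')+H(U\cap U')\le H(U)+H(U')\qquad\text{for all rational }U,U'.
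\end{equation}

By Minkowski's theorem, a lattice $\Lambda$ of rank $j\ge1$ has a nonzero vector of length at most $\sqrt j\,(\det\Lambda)^{1/j}$. The reverse Minkowski theorem \cite{RS} states that if $\Lambda$ has rank at most $n$ and all its sublattices have determinant at least one, then $\sum_{{\bs y}\in\Lambda}e^{-\pi\tau^2|{\bs y}|^2}\le3/2$, where $\tau:=10(\log n+2)$. By scaling, if $\det\Lambda'\ge a^{\rank\Lambda'}$ for all sublattices $\Lambda'$, then
\begin{equation}\label{rm}
\#\{{\bs y}\in\Lambda:|{\bs y}|\le\rho\}\le\tfrac32\exp\big(\pi\tau^2\rho^2/a^2\big).
\end{equation}
The minimizations in the next proof are modeled on the canonical filtration of a lattice \cite{G}.

\begin{lemma}\label{L2}
For each $m\le n$ there is a family $\mathscr W_m$ of $e^{o(n^2)}$ subspaces of $\RR^m$ with the following property. For every subspace $V\subseteq\RR^m$ there is a $W\in\mathscr W_m$ such that
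\begin{itemize}
\item[(a)] $\dim(V+W)\le\dim V+o(n)$;
\item[(b)] the $0/1$ vectors in any translate of $V+W$ lie in at most $e^{o(n)}$ cosets of $W$.
\end{itemize}
The error terms are uniform in $m$, $V$ and the translate.
\end{lemma}

{\it Proof.} Put $\kappa:=\sqrt{\log n}$, $\lambda:=2\log\log n$, and $\Phi(U):=H(U)+\kappa\dim U$.

{\it Step 1: the family.} For rational $U$, consider the minimizers of $\Phi$ among the rational subspaces containing $U$. Let $U\subseteq U'$, with respective minimizers $X$ and $X'$. Since $U\subseteq X\cap X'$, \eqref{sub} gives
\[\Phi(X+X')\le\Phi(X')+\Phi(X)-\Phi(X\cap X')\le\Phi(X'),\]
so $X+X'$ is a minimizer for $U'$. It follows that every $U$ has a largest minimizer $\cl(U)$, and that $\cl$ is monotone. We call $U$ {\it closed} if $\cl(U)=U$, that is, if $\Phi(U')>\Phi(U)$ for all rational $U'\supsetneq U$. The space $\{0\}$ and all spaces $\cl(U)$ are closed, and a closed space satisfies $\Phi(U)\le\Phi(\RR^m)\le\kappa n$. Define
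\[\mathscr W_m:=\big\{\cl(\spn S):S\subseteq\{-1,0,1\}^m\big\}.\]

{\it Step 2: its size.} We reach $W=\cl(\spn S)$ from $\{0\}$ by a chain of at most $n$ steps through closed subspaces of $W$. From $U\subsetneq W$ we pass to $U':=\cl(U+\RR{\bs y})$, where ${\bs y}$ is chosen as follows.
\begin{itemize}
\item[$\circ$] {\it Short step.} If $\Lambda(W/U)$ has a nonzero vector of length at most $n^{1/4}$, let ${\bs y}$ be one. As $U$ is closed, \eqref{rm} applies to $\Lambda(\RR^m/U)$ with $a=e^{-\kappa}$. Given $U$, there are thus at most $\frac32\exp(\pi\tau^2e^{2\kappa}\sqrt n)=e^{o(n)}$ possible ${\bs y}$.
\item[$\circ$] {\it Long step.} Otherwise take ${\bs y}\in S\setminus U$, which exists by monotonicity of $\cl$. There are at most $3^n$ possibilities. The lattice $\Lambda(U'/U)$ has no nonzero vector of length at most $n^{1/4}$. By Minkowski's theorem, either its rank exceeds $n^{1/4}$, or $H(U')-H(U)\ge\frac18\log n$.
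\end{itemize}
Along the chain $\Phi$ increases from $0$ to at most $\kappa n$. The number of long steps is therefore at most $n^{3/4}+8\kappa n/\log n=o(n)$, and there are $e^{o(n^2)}$ chains.

{\it Step 3: the choice of $W$.} Given $V$, let $U_*$ be a minimizer, of maximal dimension, of
\[\Psi(U):=H(U)-\lambda\dim U+(\kappa+\lambda)\dim(V+U)\]
over all rational $U$. Comparison with $U=\{0\}$ yields $\dim(V+U_*)\le\dim V+\lambda n/\kappa$. For rational $U'\supsetneq U_*$ we have $0<\Psi(U')-\Psi(U_*)\le\Phi(U')-\Phi(U_*)$, so $U_*$ is closed. Consequently
\[W:=\cl\big(\spn(U_*\cap\{-1,0,1\}^m)\big)\]
is contained in $U_*$, and (a) holds.

Let $U^+$ be the span of the integer vectors in $V+U_*$. For rational $U'$ between $U_*$ and $U^+$ we have $V+U'=V+U_*$, and hence $H(U')-H(U_*)\ge\lambda(\dim U'-\dim U_*)$. By \eqref{rm} with $a=(\log n)^2$, the lattice $\Lambda(U^+/U_*)$ has $e^{o(n)}$ points of length at most $\sqrt n$. Fix one $0/1$ vector ${\bs v}_0$ in a translate of $V+W$. For any other one, ${\bs v}$ say, the projection of ${\bs v}-{\bs v}_0$ on $U_*^\perp$ is one of these points. If ${\bs v}$ and ${\bs v}'$ give the same point, then ${\bs v}-{\bs v}'\in U_*\cap\{-1,0,1\}^m\subseteq W$. This proves (b). \hfill$\Box$

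\subsection{The counting bound}
A symmetric matrix of rank $r$ is determined by about $rn-r^2/2$ of its entries. That is too many for our purposes, by a factor of up to two. We show that for $0/1$ entries about $rn/2$ suffice, even after an arbitrary shift.

\begin{proposition}\label{P3}
Uniformly in $r\in\{0,\ldots,n\}$ and in real $n\times n$ matrices $Z$, not necessarily symmetric,
\[\#\{A\in\TT:\rank(A-Z)\le r\}\le\exp\big(\tfrac12hrn+o(n^2)\big).\]
\end{proposition}

{\it Proof.} Fix an integer $L$. To each graph $A$ that is being counted we attach one of $e^{o(n^2)}$ {\it labels}. The label specifies a set $\mathcal E$ of vertex pairs, and $A$ will be determined by its label and its entries on $\mathcal E$. We say that these entries are {\it read}.

{\it Step 1: the label.} Let $m_\ell:=\lfloor\ell n/L\rfloor$ and $I_\ell:=[m_{\ell+1}]\setminus[m_\ell]$, so that $\#I_\ell\le b:=\lceil n/L\rceil$. Let $r_\ell$ be the rank of the leading $m_\ell\times m_\ell$ block of $A-Z$. For $0\le\ell<L$, consider the upper left $m_{\ell+1}\times m_\ell$ blocks of $A-Z$ and of its transpose $A-Z^\top$. By Frobenius' rank inequality, their ranks add up to at most $r_\ell+r_{\ell+1}$. Let $Y_\ell$ be the one of smaller rank. Its first $m_\ell$ rows have rank $r_\ell$, and
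\[\rank Y_\ell=r_\ell+a_\ell,\qquad0\le a_\ell\le\min\big\{b,\tfrac12(r_{\ell+1}-r_\ell)\big\}.\]
Let $V_\ell$ be the row space of $Y_\ell$, and let $W_\ell$ be the space given by Lemma \ref{L2}. Put $V_\ell^+:=V_\ell+W_\ell$ and $s_\ell:=\dim W_\ell$. As in Odlyzko's lemma \cite{O}, choose a set $S_\ell\subseteq[m_\ell]$ of $s_\ell$ coordinates that determine the vectors of $W_\ell$.

For $i\le m_{\ell+1}$, the $0/1$ vector $(A_{ij})_{j\le m_\ell}$ lies in the translate of $V^+_\ell$ by the corresponding row of $Z$ or $Z^\top$. List the cosets of $W_\ell$ that contain a $0/1$ vector of this translate, ordered by their lexicographically first such vectors. By Lemma \ref{L2}(b) the list has length $e^{o(n)}$.

The label records, for each $\ell$, which of the two blocks is $Y_\ell$, the space $W_\ell$, the set $S_\ell$, and the position of the coset of every row in its list. It also records the index $q$ and the sets of rows selected below. There are $e^{o(n^2)}$ labels. The following observation is used repeatedly:
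\begin{itemize}
\item[$(*)$] given the label and $V^+_\ell$, each row $(A_{ij})_{j\le m_\ell}$ with $i\le m_{\ell+1}$ is determined by its entries in the columns $S_\ell$.
\end{itemize}

{\it Step 2: the initial block.} Let $q$ be the largest $\ell<L$ with $s_\ell\ge r_\ell/2$; note that $\ell=0$ qualifies. By Lemma \ref{L2}(a), $\dim V_q^+\le r_q+b'$, where $b\le b'=b+o(n)$. Select at most $r_q+b'-s_q$ rows of $Y_q$ that span $V^+_q$ together with $W_q$. Read the corresponding rows of $A$ in the columns $[m_q]$, the block $S_q\times S_q$, and all rows in $I_q$.

The selected rows determine $V^+_q$. By $(*)$, the rows in $S_q$ are then known in the columns $[m_q]$. By symmetry, every row in $[m_q]$ is now known in the columns $S_q$, and so by $(*)$ in the columns $[m_q]$. We thus know the leading block of $A$ of order $m_{q+1}$.

To count the pairs read, put $g:=\max\{r_q-s_q,0\}\le r_q/2$. At most $g+b'$ rows were selected, and $s_q\le r_q-g+b'$. Any $j$ vertices of $[m_q]$ meet at most $jm_q-j^2/2$ pairs inside $[m_q]$, and this expression is increasing for $j\le m_q$ with slope at most $n$. The number of pairs read is therefore at most
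\[gm_q-\frac{g^2}2+\frac{(r_q-g)^2}2+3b'n=g(m_q-r_q)+\frac{r_q^2}2+3b'n\le\frac{r_qm_q}2+3b'n.\]

{\it Step 3: the later blocks.} Let $q<\ell<L$, so that $s_\ell<r_\ell/2$, and suppose the leading block of order $m_\ell$ is known. Select $a_\ell$ rows in $I_\ell$ that span $V_\ell$ together with the first $m_\ell$ rows of $Y_\ell$, and read them in the columns $[m_\ell]$. This determines $V^+_\ell$. Next read $I_\ell\times S_\ell$ and $I_\ell\times I_\ell$. By $(*)$, the leading block of order $m_{\ell+1}$ is then known. The number of pairs read is at most
\[\frac{(r_{\ell+1}-r_\ell)m_\ell}2+\frac{r_\ell(m_{\ell+1}-m_\ell)}2+b^2\le\frac{r_{\ell+1}m_{\ell+1}-r_\ell m_\ell}2+b^2.\]

{\it Step 4: conclusion.} Summing the bounds of Steps 2 and 3 gives $\#\mathcal E\le\frac12rn+4n^2/L+o(n^2)$. The set $\mathcal E$ is built from $O(L)$ vertex sets, and so is a disjoint union of a bounded number of complete and complete bipartite graphs. By \eqref{cut}, a typical graph has $p\,\#\mathcal E+o(n^2)$ edges in $\mathcal E$. For a given label there are thus at most $\exp(h\,\#\mathcal E+o(n^2))$ possibilities for the entries that are read. As $L$ is arbitrary, the result follows. \hfill$\Box$

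\medskip

The matrices $P(A')-P(A)$ and $A'-D(A')P(A)$ have the same rank, and $D(A')$ takes at most $n^n$ values. Proposition \ref{P3} therefore implies that, uniformly in the graph $A$ and in $r$,
\begin{equation}\label{count}
\#\big\{A'\in\TT:\rank(P(A')-P(A))=r\big\}\le\exp\big(\tfrac12hrn+o(n^2)\big).
\end{equation}

\subsection{Small ranks}
When $A$ is random, a difference of small rank has to be sparse.

\begin{lemma}\label{L3}
For every $\eta>0$ there is a $\delta>0$ such that w.h.p.\ an Erd\H{o}s--R\'enyi graph $A$ has the following property. For every graph $A'$, if $B=P(A')-P(A)$ has rank at most $\delta n$, then $B$ has at most $\eta^2n^2$ nonzero entries.
\end{lemma}

{\it Proof.} Consider all triples $({\bs d},{\bs d}',B)$ that arise from a pair of graphs with $\rank B\le\delta n$. Given the two degree vectors, each entry $B_{ij}=A'_{ij}/d'_i-A_{ij}/d_i$ has at most four possible values. A matrix of rank $r$ is determined by $r$ rows and $r$ columns that cross in an invertible block. Hence there are at most $n^{2n}4^n4^{2\delta n^2}$ triples.

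If $B_{ij}\ne0$, then the triple determines $A_{ij}$, because $A_{ij}=0$ precisely when $B_{ij}=1/d'_i$. A triple with more than $\eta^2n^2$ nonzero entries is therefore compatible with the random graph $A$ with probability at most $\max\{p,1-p\}^{(\eta^2n^2-n)/2}$. For small $\delta$, a union bound completes the proof. \hfill$\Box$

\section{Least-squares based estimator}\label{S5}

Since $\EE[{\bs M}_{t+1}\,|\,{\bs M}_t,A_t]={\bs M}_tP(A_t)$, we can apply the least-squares principle of \cite[Section 5]{BMM} to the graph instead of the parameter. Breaking ties arbitrarily, define
\[\hat A_t:=\argmin_{A'\in\TT}\big|{\bs M}_{t+1}-{\bs M}_tP(A')\big|^2.\]

\begin{theorem}\label{T1}
Fix $p\in(0,1)$. If $\liminf_{n\to\infty}n^{-1}\log M>h$ and $t\ge n/\log n$, then for any initial configuration
\[\PP\big(\hat A_t=A_t\big)\to1.\]
\end{theorem}

{\it Proof.} As $h\le\log2<1$, we can fix $\beta\in(\frac h2,\frac12)$ with $2\beta<\liminf n^{-1}\log M$. Write $A=A_t$. W.h.p.\ $A$ is typical, ${\bs\mu}_t$ is flat, and the deviations in \eqref{conc} at times $t$ and $t+1$ are at most $n/\sqrt M$. Assume that this is so.

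Every graph $A'$ satisfies $\|P(A')\|\le\sqrt n$. The scaled residual $({\bs M}_{t+1}-{\bs M}_tP(A'))/M$ is therefore within $2n^{3/2}/\sqrt M$ of ${\bs\mu}_t(P(A)-P(A'))$. If $A'$ fits at least as well as $A$, then $B:=P(A')-P(A)$ satisfies $|{\bs\mu}_tB|\le4n^{3/2}/\sqrt M$, and so
\begin{equation}\label{rival}
|{\bs\mu}_tB|\le e^{-\beta n}.
\end{equation}
We call $A'\in\TT\setminus\{A\}$ a {\it rival} if \eqref{rival} holds, and show that w.h.p.\ there is none. Let $\eta\in(0,p/2)$ be a small constant, to be chosen below, and take $\delta$ from Lemma \ref{L3}.

{\it Rivals of large rank.} Recall that $A$ is independent of $({\bs\mu}_t,\Omega)$. By Proposition \ref{P1} and \eqref{count}, the probability that $\Omega$ holds and there is a rival with $\rank B>\delta n$ is at most
\[\sum_{r>\delta n}\exp\big(-(\beta-\tfrac h2)rn+o(n^2)\big)\to0.\]

{\it Rivals of small rank.} Let $A'$ be a rival with $\rank B\le\delta n$. By Lemma \ref{L3} we may assume that $B$ has at most $\eta^2n^2$ nonzero entries. Also $B\neq0$, since $P(A')$ determines $A'$. Let $S:=\{i:d_i(A')\ne d_i(A)\}$. If $i\in S$ and $A_{ij}=1$, then $B_{ij}\ne0$. Every row in $S$ thus has at least $pn/2$ nonzero entries, and $\#S\le2\eta^2n/p\le n/2$.

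Call a column of $B$ {\it heavy} if it has more than $\eta n$ nonzero entries. There are fewer than $\eta n$ heavy columns. We claim that some nonzero column ${\bs v}$ is not heavy. If $S\ne\emptyset$, then there are at least $pn/2>\eta n$ nonzero columns, and the claim follows. If $S=\emptyset$, then the support of $B$ is symmetric. A heavy column then forces more than $\eta n$ nonzero columns, and the claim follows again.

Next we bound the number of possible vectors ${\bs v}$. A vector supported on at most $n/2$ coordinates keeps at least half of its norm under $\Pi$. Applying Lemma \ref{L1}(iii) to $A$ and $A'$, and using \eqref{rival}, we thus find that $|{\bs d}(A')-{\bs d}(A)|\le C\sqrt n$. By the Cauchy--Schwarz inequality,
\[\sum_i|d_i(A')-d_i(A)|\le C\eta n.\]
Given $A$, the vector ${\bs v}$ is determined by the integer vector ${\bs d}(A')-{\bs d}(A)$, the index of the column, and the at most $\eta n$ places where $A'$ and $A$ differ in that column. So ${\bs v}$ lies in a set, depending on $A$ alone, of at most $\exp(C\eta\log(1/\eta)\,n)$ nonzero vectors with at most $\eta n$ nonzero entries each.

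The nonzero entries of such a vector have modulus at least $n^{-2}$, so that $|\Pi{\bs v}|\ge\frac12n^{-2}$. We have ${\bs\mu}_t{\bs v}={\bs u}{\bs v}+{\bs\mu}_t\Pi{\bs v}$. Proposition \ref{P2}, applied with $\beta/2$ and ${\bs x}=\Pi{\bs v}/|\Pi{\bs v}|$, gives $\PP(|{\bs\mu}_t{\bs v}|\le e^{-\beta n})\le e^{-cn}$. The constants $C$ and $c$ do not depend on $\eta$, and we choose $\eta$ with $C\eta\log(1/\eta)<c$. A union bound, conditional on $A$, shows that w.h.p.\ none of these vectors satisfies $|{\bs\mu}_t{\bs v}|\le e^{-\beta n}$. By \eqref{rival}, there is then no rival of small rank. \hfill$\Box$

\section{Impossibility results}\label{S6}

In this section we identify two situations in which the counts do not help to predict the edges. Both results follow from one bound on the posterior, which we derive first.

\subsection{Auxiliary results}
Let $w$ denote the law of the Erd\H{o}s--R\'enyi graph. For a graph $G$ put
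\[\mathcal L({\bs y}\,|\,G):=\PP({\bs M}_{t+1}={\bs y}\,|\,{\bs M}_t,A_t=G),\qquad\mathcal L({\bs y}):=\sum_Gw(G)\,\mathcal L({\bs y}\,|\,G).\]
Let $\mathscr F$ be generated by all count vectors and by $A_0,\ldots,A_{t-1}$. The conditional law of $A=A_t$ given $\mathscr F$ is
\[w^*(G):=w(G)\,\mathcal L({\bs M}_{t+1}\,|\,G)\big/\mathcal L({\bs M}_{t+1}),\]
which is also its conditional law given the counts alone. Let $A'$ be drawn from $w^*$, conditionally independently of $A$ given $\mathscr F$. Then $\Delta_t=\EE[\omega(A,A')]$, where
\[\omega(A,A'):=\binom n2^{-1}\sum_{i<j}(A_{ij}-p)(A'_{ij}-p).\]
In both theorems we show that
\begin{equation}\label{goal}
\PP\big(\omega(A,A')\ge\varepsilon\big)\to0\qquad\text{for every }\varepsilon>0.
\end{equation}
Since $\omega\le1$, this gives $\Delta_t\to0$. It also gives $\PP(A'=A)\to0$, because $\omega(A,A)\to p(1-p)$ in probability. By Jensen's inequality, any estimator $\hat A$ satisfies $\PP(\hat A=A)^2\le\PP(A'=A)$, so its success probability tends to zero. For later use we note that, by Hoeffding's inequality, for every fixed $A$,
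\begin{equation}\label{hoef}
w\{G:\omega(A,G)\ge\varepsilon\}\le e^{-\varepsilon^2n^2/2}.
\end{equation}

\begin{lemma}\label{L4}
Suppose that $t\ge3$ or ${\bs M}_0=M{\bs u}$. Let $\mathscr Y$ be a deterministic set that contains ${\bs M}_{t+1}$ w.h.p. Then w.h.p.
\[w^*(G)\le w(G)\cdot\#\mathscr Y\cdot n^{3n}M^{-(n-1)/2}\qquad\text{for all }G\in\TT.\]
\end{lemma}

{\it Proof.} By Lemma \ref{L1}, w.h.p.\ all entries of ${\bs\mu}_t$ are at least $p/(5n)$. Hence w.h.p.\ $M_{i,t}+1\ge M/n^5$ for all $i$. Indeed, this follows from \eqref{conc} if $M\ge n^5$, and it is trivial otherwise.

A typical graph $G$ is connected. Take a spanning tree rooted at vertex $n$, and let $f(i)$ be the parent of $i<n$. Let $N_i$ count the individuals that start the step at $i$ and end it in $\{i,f(i)\}$. Given ${\bs M}_t$ and $A_t=G$, the $N_i$ are independent and have laws ${\rm Bin}(M_{i,t},2/d_i(G))$. Condition on which individuals these are, and on the destinations of all others. The numbers that move from $i$ to $f(i)$ are then independent ${\rm Bin}(N_i,\frac12)$ variables. They are determined by ${\bs M}_{t+1}$, as one sees by working inwards from the leaves.

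The point probabilities of ${\rm Bin}(N,\frac12)$ are at most $(N+1)^{-1/2}$. Moreover, $\EE[1/({\rm Bin}(m,\theta)+1)]\le1/((m+1)\theta)$, by the computation in \cite[Lemma 1]{BMM}. With Jensen's inequality we obtain, for all ${\bs y}$,
\[\mathcal L({\bs y}\,|\,G)\le\prod_{i<n}\Big(\frac{n}{2(M_{i,t}+1)}\Big)^{1/2}\le\Big(\frac{n^6}M\Big)^{(n-1)/2}.\]
Finally, given ${\bs M}_t$, the points ${\bs y}\in\mathscr Y$ with $\mathcal L({\bs y})<1/(n\,\#\mathscr Y)$ have total probability at most $1/n$. So w.h.p.\ $\mathcal L({\bs M}_{t+1})\ge1/(n\,\#\mathscr Y)$, and the claim follows. \hfill$\Box$

\subsection{Too few individuals}
The next result shows that the constant $h$ in Theorem \ref{T1} is optimal, and that there is no partial recovery below it.

\begin{theorem}\label{T2}
Fix $p\in(0,1)$. If $\limsup_{n\to\infty}n^{-1}\log M<h$ and $t\ge n/\log n$, then for any initial configuration $\Delta_t\to0$. Moreover, every estimator equals $A_t$ with probability tending to zero.
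\end{theorem}

{\it Proof.} Passing to a subsequence, we may assume that $(\log M)/(2n)\to\beta_0\in[0,\frac h2)$. Let $\mathscr Y$ be the set of all possible count vectors, of which there are at most $(M+1)^{n-1}$. By Lemma \ref{L4}, w.h.p.
\begin{equation}\label{post}
w^*(G)\le w(G)\exp\big(\beta_0n^2+o(n^2)\big)\qquad\text{for all }G\in\TT.
\end{equation}
The graph $A'$ has law $w$, so it is typical w.h.p. If $\beta_0=0$, then \eqref{goal} follows from \eqref{hoef} and \eqref{post}.

Now let $\beta_0>0$. Put $\gamma:=(1-2\beta_0/h)\,\varepsilon^2/2>0$, and fix $\beta\in(0,\beta_0)$ with $\beta+\gamma>\beta_0$. The triples $({\bs\mu}_t,{\bs M}_{t+1},A')$ and $({\bs\mu}_t,{\bs M}_{t+1},A)$ have the same law. By \eqref{conc}, w.h.p.\ both ${\bs\mu}_tP(A)$ and ${\bs\mu}_tP(A')$ are within $n/\sqrt M$ of ${\bs M}_{t+1}/M$. It therefore suffices to show that $\PP(A'\in\mathscr N)=\EE[w^*(\mathscr N)]\to0$, where
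\[\mathscr N:=\big\{G\in\TT:\ \omega(A,G)\ge\varepsilon,\ \ |{\bs\mu}_t(P(G)-P(A))|\le e^{-\beta n}\big\}.\]

By \eqref{cut}, every typical graph has $w(G)=\exp(-\frac12hn^2+o(n^2))$. Fix $A$, and consider the typical $G$ with $\omega(A,G)\ge\varepsilon$ and $\rank(P(G)-P(A))=r$. By \eqref{count} and \eqref{hoef}, their total $w$-mass is at most
\[\exp\Big(-\max\big\{\tfrac12h(n-r)n,\ \tfrac12\varepsilon^2n^2\big\}+o(n^2)\Big)\le\exp\big(-\beta(n-r)n-\gamma n^2+o(n^2)\big).\]
Here we bounded the maximum from below by the average with weights $2\beta/h$ and $1-2\beta/h$. Multiplying by the bound of Proposition \ref{P1} and summing over $r$ gives
\[\EE\big[1_\Omega\,w(\mathscr N)\big]\le\exp\big(-(\beta+\gamma)n^2+o(n^2)\big).\]
Since $\beta+\gamma>\beta_0$, Markov's inequality and \eqref{post} show that $w^*(\mathscr N)\to0$ in probability. This proves \eqref{goal}. \hfill$\Box$

\subsection{Too little time}
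If the individuals start evenly spread, then for a while the entries of the profile are rational numbers with a relatively small common denominator. This limits the information in the counts, regardless of the size of the population.

\begin{theorem}\label{T3}
Fix $p\in(0,1)$. Let $M$ be any positive multiple of $n$, and let ${\bs M}_0=(M/n,\ldots,M/n)$. If $t\le\sqrt n/(\log n)^3$, then $\Delta_t\to0$. Moreover, every estimator equals $A_t$ with probability tending to zero.
\end{theorem}

{\it Proof.} By Hoeffding's inequality, w.h.p.\ all degrees of $A_0,\ldots,A_t$ are within $\sqrt n\log n$ of $pn$. Let $N$ be the product of the integers in this range, so that $\log N\le3\sqrt n(\log n)^2$. The matrices $NP(A_0),\ldots,NP(A_t)$ then have integer entries, and so does $nN^{t+1}{\bs\mu}_{t+1}$. Hence w.h.p.\ ${\bs\mu}_{t+1}$ lies in a deterministic set of size at most
\[(nN^{t+1}+1)^n=e^{o(n^2)}.\]
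By \eqref{conc}, w.h.p.\ ${\bs M}_{t+1}$ is within $n\sqrt M$ of $M{\bs\mu}_{t+1}$. A count vector is determined by its first $n-1$ entries, so we can apply Lemma \ref{L4} with
\[\#\mathscr Y\le e^{o(n^2)}\big(3n\sqrt M\big)^{n-1}.\]
The powers of $M$ cancel, and w.h.p.\ $w^*(G)\le e^{o(n^2)}w(G)$ for all $G\in\TT$. Since $A'$ is typical w.h.p., \eqref{goal} follows from \eqref{hoef}. \hfill$\Box$

\begin{remark}{\em
Several questions are left open. For an evenly spread population of size at least $e^{(h+\varepsilon)n}$, our results place the onset of reconstruction between times $\sqrt n/(\log n)^3$ and $n/\log n$, but do not locate it. We have not studied the window $\log M=(h+o(1))n$, nor the sparse regime $p=\alpha/n$ of \cite[Remark 3]{BMM}. Finally, computing $\hat A_t$ involves a search over $e^{\Theta(n^2)}$ graphs, and we do not know whether a polynomial-time estimator succeeds when $\log M=O(n)$.}\hfill$\Diamond$
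\end{remark}

\end{document}
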